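# On the Necessity of Negative Pairs in Multimodal Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive methods such as CLIP learn from both matched (positive) and mismatched (negative) pairs. Many successful objectives use no negative pairs, and existing theory mostly compares the contrastive loss with one such competitor at a time. We compare it with all negative-free algorithms at once, modelled as statistical query algorithms that may average any bounded function of a single positive pair.

We construct a retrieval problem in dimension $d$ on which gradient descent on the contrastive loss reaches top-1 accuracy $1-o(1)$ in polynomial time. It uses normalized linear encoders, random initialization, and as few as one negative. Every negative-free algorithm, with any architecture, has accuracy $o(1)$ unless its cost is $2^{\Omega(\sqrt d)}$.

We then determine when negative pairs can be removed. Let $\Delta$ be the inverse temperature times the largest cosine distance within a positive pair. For $\Delta\ge1$ and small $\varepsilon$, the worst-case negative-free cost of evaluating the loss to accuracy $\varepsilon$ is $(1/\varepsilon)^{\Theta(\Delta)}$. In particular, negative pairs can be replaced at polynomial cost at constant temperature, and also once the positive pairs are aligned.

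## 1 Introduction

People seldom judge a description of a picture in isolation. The words "a dog on the grass" may single out one photograph in a family album, and they single out nothing at a dog show. How much a match tells us depends on what else would have matched.

In machine learning, this comparison is made by the contrastive loss (van den Oord et al., 2018), which underlies CLIP (Radford et al., 2021). It asks each positive pair to score higher than negative pairs assembled from different data points. A large family of methods does without negative pairs. It includes BYOL (Grill et al., 2020), SimSiam (Chen and He, 2021), Barlow Twins (Zbontar et al., 2021), VICReg (Bardes et al., 2022), LeJEPA (Balestriero and LeCun, 2025) and its vision–language version (Kuhn et al., 2026).

Ren and Li (2023) gave a theoretical account of what negative pairs do. In a linear model, they showed that positive pairs align the two encoders and negative pairs then balance them, while training on the alignment loss alone can leave the representation unbalanced. They left more advanced non-contrastive methods to future work. Their result raises a more basic question:

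> *Can the contrastive loss efficiently learn something that no negative-free method can?*

Analyzing competitors one by one cannot settle this, since the failure of one objective may be repaired by the next regularizer. We need a lower bound for all objectives and architectures, on a problem that ordinary contrastive training still solves.

We make the following contributions.

1. We formalize negative-free learning as statistical query access to single positive pairs. This covers the population versions of all the methods above, as well as captioning losses and canonical correlation analysis (CCA).

2. We prove an exponential separation. On one family of distributions, linear CLIP trained by gradient descent retrieves the correct partner with probability $1-o(1)$. Every negative-free algorithm of cost $2^{c\sqrt d}$ does so with probability $o(1)$. The separation also holds for the loss and normalization of Ren and Li.

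3. We show that the contrastive loss of arbitrary unit-norm encoders, with $K$ negatives, can be evaluated without negative pairs at cost $(\Delta K/\varepsilon)^{O(\Delta)}$. Entire training runs can be simulated in the same way.

4. We prove that the exponent $\Delta$ is optimal up to a constant factor, even for choosing between two given linear models.

## 2 Related Works

**Multimodal learning.** Nakada et al. (2023) relate linear multimodal contrastive learning to the singular value decomposition of a contrastive cross-covariance matrix. Kamai et al. (2026) report that linear InfoNCE behaves much like CCA in a spiked model. In such models the shared signal is visible in second moments, which negative-free methods can estimate. Wikum et al. (2026) prove statistical query lower bounds for learning query encoders in retrieval. Their result concerns the hardness of the task, and ours separates two kinds of objectives on the same task.

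**Contrastive/Non-contrastive learning theory.** Tian et al. (2021) explain how some non-contrastive methods avoid collapse, and Pokle et al. (2022) exhibit bad minima of a particular non-contrastive loss. In the other direction, Garrido et al. (2023) show that quadratic sample-contrastive and dimension-contrastive criteria are equivalent under suitable normalization. The quadratic spectral loss of HaoChen et al. (2021) is a common proxy for InfoNCE in theory. It is negative-free in our sense, so our separation shows that this proxy can be exponentially weaker than InfoNCE. Li et al. (2021) relate InfoNCE to a kernel dependence measure in a small-variance regime, and estimate that measure with the random Fourier features of Rahimi and Recht (2007). We use the same features to approximate InfoNCE itself to arbitrary accuracy.

**Comparison with Feldman and Ghazi (2017) and Ghazi et al. (2023).** Statistical queries (Kearns, 1998) on several samples at once were introduced by Blum et al. (2003). The closest work to ours is Feldman and Ghazi (2017), who prove that queries on $k+1$ samples can be exponentially stronger than queries on $k$ samples. Their learner uses purpose-built queries that do linear algebra over a finite field. Our learner has no choice of queries. It follows the gradient of a standard loss, in which different samples interact only through a smooth function of inner products.

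Feldman and Ghazi also simulate a query of communication complexity $b$ at cost $\varepsilon^{-O(b)}$, building on Steinhardt et al. (2016). At inverse temperature $\beta$, the standard protocol for estimating a cosine to accuracy $1/\beta$ uses order $\beta^2$ bits. Our exponent is at most linear in $\beta$, improves with alignment, and is optimal. Ghazi et al. (2023) bound the error of locally private pairwise statistics by a factorization norm, with a matching non-interactive lower bound. Our simulation is similar in spirit, and our lower bounds allow full adaptivity.

## 3 Problem Setup

Let $\mathcal D$ be a distribution of positive pairs $(X,Y)$, and let $(X_1,Y_1),(X_2,Y_2),\dots$ be independent draws from it. For $i\ne j$ we call $(X_i,Y_j)$ a negative pair. A *score* is any real function $h(X,Y)$. Its contrastive loss with $K\ge1$ negatives is
$$
\mathcal L_K(h)=\mathbb E\log\sum_{j=1}^{K+1}e^{h(X_1,Y_j)-h(X_1,Y_1)}+\mathbb E\log\sum_{j=1}^{K+1}e^{h(X_j,Y_1)-h(X_1,Y_1)}. \tag{1}
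$$

Encoders $f_A,f_B$ with values in the unit sphere of $\mathbb R^m$ define the score $h=\beta\langle f_A,f_B\rangle$, where $\beta$ is the inverse temperature. For inputs $\mathbf x_A,\mathbf x_B\in\mathbb R^d$, the normalized linear encoders are
$$
f_A(\mathbf x_A)=\frac{W_A^\top\mathbf x_A}{\|W_A^\top\mathbf x_A\|},\qquad f_B(\mathbf x_B)=\frac{W_B^\top\mathbf x_B}{\|W_B^\top\mathbf x_B\|},\qquad W_A,W_B\in\mathbb R^{d\times m}.
$$
We write $\theta=(W_A,W_B)$, give it the Frobenius norm, and denote its loss by $\mathcal L_K(\theta)$.

**Algorithm 3.1 (Contrastive training).** Initialize the entries of $\theta_0$ independently from $\mathcal N(0,1/m)$. For $t<T$, set $\theta_{t+1}=\theta_t-\eta g_t$, where $g_t$ is any estimate with $\|g_t-\nabla\mathcal L_K(\theta_t)\|\le\zeta$. Return $\theta_T$.

We now describe the competitors.

**Definition 3.2 (Negative-free algorithm).** A *query* is a function $\phi(X,Y)$ with values in the unit ball of a Euclidean space of any dimension. A *negative-free algorithm of cost $Q$* is a randomized algorithm that accesses $\mathcal D$ only through at most $Q$ adaptively chosen queries. A *valid answer* to $\phi$ is any vector within distance $1/Q$ of $\mathbb E_{\mathcal D}\phi$. The algorithm's computation is unrestricted.

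This is the statistical query model in which one sample is one positive pair. After rescaling, the gradient of any per-pair loss is a single query. This covers predictors, stop-gradients, momentum teachers and captioning. An objective may also depend on means, covariances or characteristic functions of the features, as in batch normalization, CCA, VICReg and LeJEPA. One first queries these statistics and then queries the gradient given by the chain rule. The spectral loss is covered because
$$
\mathbb E\langle f_A(X_1),f_B(Y_2)\rangle^2=\langle\mathbb E f_Af_A^\top,\ \mathbb E f_Bf_B^\top\rangle .
$$

Some restriction on data access is unavoidable, since an algorithm holding two raw samples can form a negative pair. Algorithm 3.1 is restricted in the same way, as it sees only approximate expectations. For $K=1$, the only difference is that its expectations involve two samples.

## 4 Main Results

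We first define the performance measure, and the quantity that controls the value of negative pairs.

**Definition 4.1 (Retrieval accuracy).** The top-1 accuracy of $h$ among $N$ candidates is
$$
\mathrm{Acc}_N(h)=\tfrac12\Pr\Big[h(X_1,Y_1)>\max_{2\le j\le N}h(X_1,Y_j)\Big]+\tfrac12\Pr\Big[h(X_1,Y_1)>\max_{2\le j\le N}h(X_j,Y_1)\Big].
$$

For $N=2$ and unit-norm encoders, this is the alignment score of Ren and Li.

**Definition 4.2 (Misalignment).** Encoders have *misalignment at most $\Delta$* if $\beta\,(1-\langle f_A(X),f_B(Y)\rangle)\le\Delta$ for almost every positive pair.

The misalignment is always at most $2\beta$. It is zero for perfectly aligned encoders at any temperature.

**Theorem 4.3 (Negative pairs are necessary).** Let $q\ge100$ be an integer, $d=64q^6+q^3$ and $N=q^3$. There is a finite family $(\mathcal D_\omega)$ of distributions on pairs of unit vectors in $\mathbb R^d$ with the following properties.

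**(a) Negative-free algorithms.** Consider any negative-free algorithm of cost $Q\le2^{q^3/4}=2^{\Theta(\sqrt d)}$ that outputs an arbitrary score $h$. There are valid answers under which
$$
\mathbb E\,\mathrm{Acc}_N(h)\le 21/\sqrt q=O(d^{-1/12}).
$$
The expectation is over a uniform $\omega$ and the algorithm's randomness.

**(b) Contrastive loss.** For each $1\le K<N$ there are parameters $\beta,m,T,\eta^{-1},\zeta^{-1}\le\mathrm{poly}(d)$, independent of $\omega$, such that the following holds for every $\omega$. With probability at least $1-2e^{-d}$ over the initialization, Algorithm 3.1 returns encoders with
$$
\mathrm{Acc}_N\ge1-60/\sqrt q=1-O(d^{-1/12}).
$$

The score in (a) need not come from two encoders, so the bound also applies to cross-attention models and caption likelihoods.

The adversarial choice of answers is not essential. Suppose each query is answered by averaging over $S$ fresh pairs and adding $\mathcal N(0,\sigma^2I)$ noise. Then (a) holds with the additional term
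$$
\frac1{2\sigma}\sqrt{Q\,\big(S^{-1}+9\cdot2^{-q^3}\big)}. \tag{2}
$$
For polynomial $Q$ and $1/\sigma$, this is $o(1)$ once $S$ is a large enough polynomial. Algorithm 3.1 succeeds with such large batches and sufficiently small inverse-polynomial noise.

**When can negative pairs be removed?** Part (b) uses a low temperature. The next theorem explains why.

**Theorem 4.4 (The cost of removing negative pairs).** Let $\Delta\ge1$.

**(a) Upper bound.** Fix any $\mathcal D$, $\beta$ and $K$, and any unit-norm encoders with misalignment at most $\Delta$. For $0<\varepsilon\le1/2$, a negative-free algorithm of cost $(\Delta K/\varepsilon)^{O(\Delta)}$ outputs $\hat{\mathcal L}$ with $\mathbb E|\hat{\mathcal L}-\mathcal L_K|\le\varepsilon$ under all valid answers. The implied constant is absolute.

**(b) Lower bound.** There is an absolute constant $c>0$ such that the following holds whenever $\beta\ge\Delta$ and $0<\varepsilon\le c/\Delta$. There are two fixed pairs of normalized linear encoders, and a family of distributions on which both pairs have misalignment $\Delta$. Suppose a negative-free algorithm selects a pair whose loss $\mathcal L_1$ is within $\varepsilon$ of the better one, with probability at least $2/3$ on each distribution and under all valid answers. Then its cost is at least $(1/\varepsilon)^{c\Delta}$.

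Evaluating both losses suffices for selection. So for $K=1$ and $\varepsilon\le c/\Delta$, both tasks have worst-case cost $(1/\varepsilon)^{\Theta(\Delta)}$. The upper bound extends to training.

**Corollary 4.5.** Consider a procedure that requests $\nabla\mathcal L_K$ at $T$ points of $\mathbb R^p$, each to accuracy $\zeta\le1$, for any family of unit-norm encoders. Let $H,\Delta\ge1$. Suppose that within distance $\zeta/H$ of each requested point, $\nabla\mathcal L_K$ is $H$-Lipschitz and the misalignment is at most $\Delta$. Then, for $0<\delta\le1/2$, a negative-free algorithm of cost $(\Delta KHTp/(\zeta\delta))^{O(\Delta)}$ supplies all these gradients with probability $1-\delta$.

Thus polynomial-time contrastive training of this kind has a polynomial-cost negative-free counterpart when $\beta=O(1)$. The same is true at low temperature during any phase in which $\Delta=O(1)$, such as a balancing stage that keeps the positive pairs aligned. An exponential separation requires polynomially large misalignment.

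## 5 Hard Instances and Proof Outline

Both lower bounds use one construction, which hides a relation between different samples from every statistic of a single sample. It relies on the extractor property of the inner product modulo two (Chor and Goldreich, 1988). That property is used for a similar purpose in leakage-resilient storage (Davì et al., 2010). The new step is to make the hidden relation visible to a real bilinear score.

### 5.1 The hiding construction

Fix $k\ge8$ and $n=4k$. Arithmetic on bit strings is over $\mathbb F_2$, and $x\wedge y$ is the coordinatewise product. A *label law* $\mathcal P$ is a distribution of tuples $(u,v,s,t)$. Here $u,v\in\mathbb F_2^k$ are nonzero with $u\cdot v=0$, and $s,t$ range over finite sets. Given $R\in GL_n(\mathbb F_2)$, we sample from $\mathcal D_{\mathcal P,R}$ as follows.

1. Draw $(u,v,s,t)\sim\mathcal P$ and independent uniform *paddings* $\rho_A,\rho_B\in\mathbb F_2^k$. Set
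$$x=R\,(u,\rho_A,0,0),\qquad y=R^{-\top}(v,0,\rho_B,0).$$
2. Independently draw a uniform string $a\in\mathbb F_2^n$ of even weight and a uniform string $z$ of weight $n/2$. Set $b=a+z+x\wedge y$.
3. Output $X=(x,a,s)$ and $Y=(y,b,t)$.

For any $X$ and $Y$, from the same sample or not, define
$$
Z(X,Y)=\sum_{i=1}^n(-1)^{a_i+b_i+x_iy_i}.
$$
We say that $X$ and $Y$ *match* if $Z=0$. Otherwise $|Z|\ge2$. Positive pairs always match. A negative pair $(X,Y')$ matches with probability $\Theta(k^{-1/2})$ if $u\cdot v'=0$, and never if $u\cdot v'=1$ (Lemma A.1).

The statistic $Z$ is a real inner product. Define unit vectors in $\mathbb R^{2n}$ by
$$
\mathbf p_A(X)=\tfrac1{\sqrt n}\big((-1)^{a_i}(1-x_i,\ x_i)\big)_{i\le n},\qquad \mathbf p_B(Y)=\tfrac1{\sqrt{2n}}\big((-1)^{b_i}(1,\ (-1)^{y_i})\big)_{i\le n},
$$
where $x_i$ is read as a real number in $\{0,1\}$. Then
$$
\langle\mathbf p_A(X),\mathbf p_B(Y)\rangle=\frac{Z(X,Y)}{\sqrt2\,n}. \tag{3}
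$$

**Lemma 5.1 (Informal version of Lemma A.3).** For random $R$, the expectation of any query is exponentially close to a value that depends on $\mathcal P$ only through the law of $(s,t)$.

### 5.2 The retrieval problem

Take $k=q^3$. Each sample has a *class* $\ell\in[q^2]$, two *colours* $c_A,c_B\in[q]$ and two *indices* $\iota_A,\iota_B\in[q^2]$, all independent and uniform. The secret is $\omega=(R,\pi_A,\pi_B)$, where $\pi_A,\pi_B:[q]\times[q^2]\to[q^3]$ are bijections. The labels are
$$
u=\mathbf e_\ell\otimes\mathbf e_{c_A},\quad v=(\mathbf 1+\mathbf e_\ell)\otimes(\mathbf 1+\mathbf e_{c_B}),\quad s=\pi_A(c_A,\iota_A),\quad t=\pi_B(c_B,\iota_B).
$$
For any two samples,
$$
u\cdot v'=1\{\ell\ne\ell'\}\,1\{c_A\ne c_B'\}. \tag{4}
$$
The learner's inputs are the unit vectors
$$
\mathbf x_A=\tfrac1{\sqrt2}(\mathbf p_A\otimes\mathbf p_A,\ \mathbf e_s),\qquad \mathbf x_B=\tfrac1{\sqrt2}(\mathbf p_B\otimes\mathbf p_B,\ \mathbf e_t),
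$$
of dimension $4n^2+q^3=d$. This defines $\mathcal D_\omega$. In the lower bound we let queries and scores depend on $X$ and $Y$ themselves.

One can view $s$ and $t$ as the visible styles of an image and a caption, each with a hidden colour. Within a positive pair the styles are independent, so they look like noise. By (4), however, images and captions of the same colour often match by accident, and a match between them is weak evidence.

Among $N$ candidates, about $\sqrt q$ negatives match the anchor. To a score chosen without knowledge of $\omega$, these are nearly exchangeable with the true partner. Its accuracy is therefore $O(1/\sqrt q)$ (Appendix B).

### 5.3 The training dynamics

A learner who knows the colours can discount accidental matches with the score
$$
h^\star(X,Y)=-(\log q)\,\big(2Z(X,Y)^2+1\{s\text{ and }t\text{ have the same colour}\}\big). \tag{5}
$$
This score is bilinear in $(\mathbf x_A,\mathbf x_B)$, has polynomial norm, and has loss $O(Kq^{-7/2})$.

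At low temperature, a small change of the initial weights approximately realizes $h^\star$. The loss is nearly convex on that scale, so gradient descent does almost as well as $h^\star$ (Appendix C). This step is a lazy-training argument in the style of Chizat et al. (2019) and Ji and Telgarsky (2020).

### 5.4 The role of the temperature

For the simulation, we express the loss through the functions $w\mapsto\exp(-cw^\Delta)$, where $w$ is a Gaussian kernel between two embeddings. We approximate these by polynomials of degree $O(\Delta\log(\Delta K/\varepsilon))$. Every power of $w$ is again a Gaussian kernel, so its average over negatives can be computed from the characteristic function of one modality.

For the lower bound, the hiding construction conceals the parity of $n$ signs. The loss detects this parity with strength $n^{-1/2}e^{-O(n/\Delta)}$, and a negative-free algorithm needs cost $2^{\Omega(n)}$ to detect it. We take $n$ of order $\Delta\log(1/\varepsilon)$ (Appendix D).

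## 6 Conclusion and Discussion

Negative pairs can give the contrastive loss an exponential advantage over every negative-free algorithm, already for linear encoders. They reveal which mismatched pairs look like matches, and statistics of single pairs can miss this entirely. The worst-case cost of replacing them is governed by the misalignment of positive pairs in units of the temperature.

These are worst-case results. The hard distributions are designed for the proof, and the polynomials in Theorem 4.3(b) are large. The sharp exponent in Theorem 4.4 concerns loss evaluation and model selection, and we have not optimized the temperature in the retrieval problem. Like other statistical query bounds, ours do not cover small-batch, high-precision SGD, which can extract individual samples (Abbe et al., 2021). Whether natural data exhibit a superpolynomial gap remains open.

## Appendix A. Properties of the Hiding Construction

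We first state the properties we need and then prove them. Let $\mu=2^{1-n}\binom n{n/2}$. The bounds $\frac1{2\sqrt j}\le4^{-j}\binom{2j}j\le\frac1{\sqrt{\pi j}}$ give
$$
\frac1{2\sqrt k}\le\mu\le\frac1{\sqrt k}.
$$
From now on, subscripts on $x,y,a,b,u,v$ index samples.

**Lemma A.1 (Negative pairs).** Draw independent samples from $\mathcal D_{\mathcal P,R}$ and put $z_i=a_1+b_i+x_1\wedge y_i$. Condition on $R$ and on all labels and paddings. Then $a_1,z_1,z_2,\dots$ are independent, and:

- $a_1$ is uniform on the strings of even weight;
- $z_1$ is uniform on the strings of weight $n/2$;
- for $i\ge2$, $z_i$ is uniform on the strings whose weight has parity $u_1\cdot v_i$.

In particular, for $i\ge2$ the pair $(X_1,Y_i)$ matches with probability $\mu\,1\{u_1\cdot v_i=0\}$. The same statements hold with the modalities exchanged.

**Lemma A.2 (Scrambling).** Let $(\tilde x_i)$ and $(\tilde y_j)$ be two linearly independent families in $\mathbb F_2^n$, and let $R$ be uniform in $GL_n(\mathbb F_2)$. Then $((R\tilde x_i),(R^{-\top}\tilde y_j))$ is uniform among pairs of linearly independent families with the inner products $\tilde x_i\cdot\tilde y_j$.

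Define the *reference distribution* $\bar{\mathcal D}$ as follows. Draw $(s,t)$ from its law under $\mathcal P$, independently draw $(x,y)$ uniformly subject to $x\cdot y=0$, and apply steps 2 and 3 of the construction.

**Lemma A.3 (Statistics of one pair).** For every label law and every query $\phi$, a uniform $R$ satisfies
$$
\mathbb E_R\big\|\mathbb E_{\mathcal D_{\mathcal P,R}}\phi-\mathbb E_{\bar{\mathcal D}}\phi\big\|^2\le9\cdot2^{-k}.
$$

The last lemma is the standard route from a variance bound to a lower bound (Blum et al., 1994; see Abbe and Sandon, 2020, for noisy gradients).

**Lemma A.4 (Indistinguishability).** Suppose a random distribution $\mathcal D_\omega$ and a fixed $\bar{\mathcal D}$ satisfy $\mathbb E_\omega\|\mathbb E_{\mathcal D_\omega}\phi-\mathbb E_{\bar{\mathcal D}}\phi\|^2\le\nu$ for every query. For any negative-free algorithm of cost $Q$, there are valid answers under which the law of $(\omega,\text{output})$ is within total variation $\nu Q^3$ of a law in which the output is independent of $\omega$. With batches of size $S$ and noise $\mathcal N(0,\sigma^2I)$, the same holds with the bound $\frac1{2\sigma}\sqrt{Q(\nu+1/S)}$.

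### Omitted proofs of this section

*Proof of Lemma A.1.* By construction, $x_i\cdot y_j=u_i\cdot v_j$. Within one sample, $z+x\wedge y$ has even weight, because $n/2$ is even and $x\cdot y=0$. Hence $b$, like $a$, is uniform on even strings and independent of $z$.

For $i\ge2$, the string $z_i$ is the independent uniform even string $b_i$ shifted by $a_1+x_1\wedge y_i$. This shift has parity $u_1\cdot v_i$. A match means that $z_i$ has weight $n/2$, which gives the last claim. ∎

*Proof of Lemma A.2.* It suffices to show that $GL_n(\mathbb F_2)$ acts transitively on these configurations. Take two of them, and move the first family of each to $\mathbf e_1,\dots,\mathbf e_r$. The second families then form matrices $\binom GP$ and $\binom G{P'}$ of full column rank, where $G$ is the matrix of inner products.

The stabilizer of $\mathbf e_1,\dots,\mathbf e_r$ acts by $P\mapsto CG+DP$, with $C$ arbitrary and $D$ invertible. Both $P$ and $P'$ are injective on $\ker G$, so some invertible $D$ satisfies $DP=P'$ on $\ker G$. Then $P'-DP$ vanishes on $\ker G$, and therefore equals $CG$ for some $C$. ∎

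*Proof of Lemma A.3.* For $x\cdot y=0$, let $\bar\phi(x,y,s,t)$ be the average of $\phi$ over step 2. Let $\psi_{s,t}(x,y)$ be $\bar\phi(x,y,s,t)$ minus its uniform average over $\{x\cdot y=0\}$. Set $\psi_{s,t}=0$ when $x\cdot y=1$. Then $\|\psi_{s,t}\|\le2$, and $\psi_{s,t}$ has mean zero on $\mathbb F_2^n\times\mathbb F_2^n$. The quantity to be bounded is $\mathbb E F$, where
$$
F=\langle\psi_{s,t}(x,y),\ \psi_{s',t'}(x',y')\rangle
$$
and the two samples are independent given $R$.

Condition on their labels. Since $u,u',v,v'$ are nonzero, so are $x,x',y,y'$. Over $\mathbb F_2$, two distinct nonzero vectors are linearly independent. The event that $\rho_A=\rho_A'$ or $\rho_B=\rho_B'$ has probability at most $2\cdot2^{-k}$, and it contributes at most $8\cdot2^{-k}$ to $\mathbb EF$. Define
$$
\mathcal T=\{x\cdot y=x'\cdot y'=0,\quad x\cdot y'=u\cdot v',\quad x'\cdot y=u'\cdot v\}.
$$
Let $\mathcal T^*$ be the subset of $\mathcal T$ on which both $\{x,x'\}$ and $\{y,y'\}$ are linearly independent. Off the event above, Lemma A.2 shows that $(x,y,x',y')$ is uniform on $\mathcal T^*$.

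Write $\mathbb E_0$ and $\Pr_0$ for the uniform distribution on $(\mathbb F_2^n)^4$. The function $F$ vanishes unless the first two constraints of $\mathcal T$ hold. Expanding the other two in characters gives
$$
\mathbb E_0[F1_{\mathcal T}]=\frac14\sum_{i,j\in\{0,1\}}\pm\,\mathbb E_0\big[F\,(-1)^{i\,x\cdot y'+j\,x'\cdot y}\big].
$$
The term $i=j=0$ is zero.

The matrix $((-1)^{x\cdot y'})_{x,y'}$ has operator norm $2^{n/2}$. Hence any vector-valued $G_1,G_2$ with norms at most $2$ satisfy
$$
\big|\mathbb E_0\langle G_1(x),G_2(y')\rangle(-1)^{x\cdot y'}\big|\le4\cdot2^{-n/2}.
$$
Fixing $x'$ and $y$, this bounds both terms with $i=1$. Fixing $x$ and $y'$ bounds the remaining term in the same way. Thus $|\mathbb E_0[F1_{\mathcal T}]|\le3\cdot2^{-n/2}$.

Two uniform vectors are linearly dependent with probability at most $3\cdot2^{-n}$. Given linearly independent $x,x'$, the four constraints hold with probability $1/16$. As $n\ge32$, we get $\Pr_0[\mathcal T\setminus\mathcal T^*]\le6\cdot2^{-n}$ and $\Pr_0[\mathcal T^*]\ge1/17$. Therefore
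$$
|\mathbb E_0[F\mid\mathcal T^*]|\le17\,(3\cdot2^{-n/2}+24\cdot2^{-n})\le68\cdot2^{-2k}\le2^{-k}.
$$
Adding the contribution $8\cdot2^{-k}$ proves the lemma. ∎

*Proof of Lemma A.4.* Consider the reference run, in which each query $\phi$ receives the answer $\mathbb E_{\bar{\mathcal D}}\phi$. This run is independent of $\omega$. By Markov's inequality, each of its answers is invalid for $\mathcal D_\omega$ with probability at most $\nu Q^2$. In the real run, give the reference answer whenever it is valid, and the exact answer otherwise. The two runs differ with probability at most $\nu Q^3$.

In the noisy model, let $\mathbb P_0$ be the law of the transcript when the answers are $\mathbb E_{\bar{\mathcal D}}\phi$ plus noise. Let $\mathbb P_\omega$ be the true law. The chain rule and convexity of relative entropy give
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_\omega)\le\frac1{2\sigma^2}\sum_{i\le Q}\mathbb E_{\mathbb P_0}\Big[\|\mathbb E_{\mathcal D_\omega}\phi_i-\mathbb E_{\bar{\mathcal D}}\phi_i\|^2+\frac1S\Big].
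$$
The average over $\omega$ is at most $Q(\nu+1/S)/(2\sigma^2)$. Pinsker's and Jensen's inequalities finish the proof. ∎

## Appendix B. Negative-Free Algorithms

We work with the family of Section 5.2 and a uniform $\omega$. The main step is to show that a score independent of $\omega$ fails.

**Lemma B.1.** Fix a score $h$, an integer $j\ge1$ and one of the two retrieval directions. Given that at least $j$ negative candidates match the anchor, the true partner has the strictly highest score with probability at most
$$
\frac1{j+1}+\frac{(j+1)^2}{q^2}+2^{j+1-k}.
$$
The probability is over $\omega$ and the samples. Consequently, $\mathbb E_\omega\mathrm{Acc}_N(h)\le20/\sqrt q$.

### Omitted proofs of this section

*Proof of Lemma B.1.* We take $X_1$ as the anchor, since the other direction is symmetric. Let $I$ be the set of $i\ge2$ for which $Y_i$ matches $X_1$. Condition on all classes and colours and on $I$, with $|I|\ge j$. Let $I_0$ consist of $1$ and the first $j$ elements of $I$.

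By Lemma A.1, the conditional law of $(z_i)$ depends only on the classes and colours, and $I$ is a function of $(z_i)$. So $\omega$, the paddings, the indices and $a_1$ retain their independent uniform laws. Independently of them, the strings $z_i$ for $i\in I_0$ are i.i.d. uniform of weight $n/2$.

The paddings $\rho_{B,i}$ for $i\in I_0$ are linearly independent except with probability $2^{j+1-k}$. The indices $\iota_{B,i}$ for $i\in I_0$ are distinct except with probability $(j+1)^2/q^2$. Condition on values of all paddings and indices for which both properties hold.

By Lemma A.2, $(x_1,(y_i)_{i\in I_0})$ is uniform among tuples with $x_1\ne0$, the $y_i$ linearly independent, and $x_1\cdot y_i=0$. Since $\pi_B$ is uniform, $(t_i)_{i\in I_0}$ is a uniform tuple of distinct styles, independent of $R$ and $s_1$. It follows that, given $X_1$, the candidates
$$
Y_i=(y_i,\ a_1+z_i+x_1\wedge y_i,\ t_i),\qquad i\in I_0,
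$$
are exchangeable. So $Y_1$ is the strict winner with probability at most $1/(j+1)$. The same bound holds if ties are broken at random. This proves the first claim.

By (4) and Lemma A.1, $|I|$ is binomial with mean at least $(N-1)\mu/q\ge\sqrt q/3$. Take $j=\lfloor\sqrt q/6\rfloor$. Chebyshev's inequality gives $\Pr[|I|<j]\le12/\sqrt q$. The success probability is therefore at most $12/\sqrt q+6/\sqrt q+2/q\le20/\sqrt q$. ∎

*Proof of Theorem 4.3(a).* For every $\pi_A,\pi_B$, the pair $(s,t)$ is uniform on $[q^3]^2$. Hence the reference distribution does not depend on $\omega$. By Lemma A.3, the hypothesis of Lemma A.4 holds with $\nu=9\cdot2^{-k}$. Lemmas A.4 and B.1 give
$$
\mathbb E\,\mathrm{Acc}_N(h)\le20/\sqrt q+9\cdot2^{-k/4}\le21/\sqrt q.
$$
The second part of Lemma A.4 gives (2). ∎

## Appendix C. Contrastive Training

We show that $h^\star$ has small loss, and that gradient descent competes with every bilinear score of bounded norm.

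**Lemma C.1 (A good bilinear score).** The score (5) equals $\mathbf x_A^\top M\mathbf x_B$ for a matrix with $\|M\|_F\le17n^3\log q$. Moreover, $\mathcal L_K(h^\star)\le10Kq^{-7/2}$.

**Lemma C.2 (Gradient descent).** There is an absolute constant $C\ge1$ with the following property. Let $\mathcal D$ be any distribution on pairs of unit vectors in $\mathbb R^d$, and let $\Lambda\ge1$ and $0<\varepsilon\le1$. Suppose some score $\mathbf x_A^\top M\mathbf x_B$ with $\|M\|_F\le\Lambda$ has loss at most $\varepsilon$. Run Algorithm 3.1 with
$$
\beta\ge\frac{64C\Lambda^2}\varepsilon,\quad m\ge16d^2\beta^2,\quad\eta=\frac1{C\beta^2},\quad T=\Big\lceil\frac{4C\Lambda^2}\varepsilon\Big\rceil,\quad\zeta\le\varepsilon.
$$
Then $\mathcal L_K(\theta_T)\le4\varepsilon$ with probability at least $1-2e^{-d}$.

### Omitted proofs of this section

*Proof of Lemma C.1.* Let $E$ be the $q^3\times q^3$ matrix indicating pairs of styles with the same colour. It has $q^5$ ones. By (3), we can take the block-diagonal matrix
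$$
M=-2(\log q)\,(4n^2I_{4n^2}\oplus E).
$$
Its norm is $2(\log q)\sqrt{64n^6+q^5}\le17n^3\log q$.

Let $\xi=h^\star(X,Y')-h^\star(X,Y)$ for independent samples $(X,Y)$ and $(X',Y')$. If $Y'$ does not match $X$, then $e^\xi\le q^{-7}$. The events $c_A=c_B$, $c_A=c_B'$ and $\ell=\ell'$ are independent. By (4) and Lemma A.1,
$$
\mathbb E[e^\xi;\ Y'\text{ matches }X]=\mu\;\mathbb E\big[q^{1\{c_A=c_B\}}\big]\;\mathbb E\big[q^{-1\{c_A=c_B'\}};\ c_A=c_B'\text{ or }\ell=\ell'\big]\le\mu\cdot2\cdot\frac2{q^2}.
$$
Since $\mu\le q^{-3/2}$, we get $\mathbb Ee^\xi\le5q^{-7/2}$. The inequality $\log(1+w)\le w$ bounds the first term of (1) by $K\,\mathbb Ee^\xi$. The second term is symmetric. ∎

*Proof of Lemma C.2.* Write $\mathcal L=\mathcal L_K$ and $r=2\Lambda/\beta\le1/32$.

**Initialization.** View $\theta_0$ as a $2d\times m$ matrix. With probability at least $1-2e^{-d}$, all its singular values lie within $2\sqrt{2d/m}$ of $1$ (Davidson and Szarek, 2001, Theorem II.13). On this event its polar factor $\theta^\circ=(U,V)$ has orthonormal rows, and
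$$
\|\theta_0-\theta^\circ\|\le4d/\sqrt m\le r/2.
$$

**Near-convexity.** On the ball $\mathcal B$ of radius $1/2$ around $\theta^\circ$, we have $\|W_A^\top\mathbf x\|,\|W_B^\top\mathbf x\|\ge1/2$ for every unit vector $\mathbf x$. So the first two derivatives of each score value with respect to $\theta$ are $O(\beta)$ on $\mathcal B$.

As a function of the score, (1) is convex and $4$-Lipschitz in the supremum norm. Its second derivative in a direction $g$ is a sum of two averaged variances, so it is at most $2\|g\|_\infty^2$. By the chain rule, there is an absolute $C\ge1$ such that on $\mathcal B$
$$
\|\nabla\mathcal L\|\le C\beta,\qquad-C\beta I\preceq\nabla^2\mathcal L\preceq C\beta^2I. \tag{6}
$$

**A comparison point.** Let $\theta^\star=(U+MV/\beta,\ V)$. Then $\|\theta^\star-\theta^\circ\|\le r/2$. Since $UU^\top=VV^\top=I$ and $UV^\top=0$, the score at $\theta^\star$ is
$$
\frac{\mathbf x_A^\top M\mathbf x_B}{\sqrt{1+\|M^\top\mathbf x_A\|^2/\beta^2}}.
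$$
This is within $\Lambda^3/(2\beta^2)\le\varepsilon/4$ of $\mathbf x_A^\top M\mathbf x_B$. Hence $\mathcal L(\theta^\star)\le2\varepsilon$.

**The iterates.** Put $D_t=\|\theta_t-\theta^\star\|$, so that $D_0\le r$. We show by induction that $D_t\le4r$ for all $t\le T$. Suppose this holds up to some $t<T$. The next step has length at most $\eta(C\beta+\zeta)\le2/\beta\le r$. Thus $D_{t+1}\le5r$ and $\theta_{t+1}\in\mathcal B$. By (6),
$$
\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)+\langle\nabla\mathcal L(\theta_t),\theta_{t+1}-\theta_t\rangle+\tfrac1{2\eta}\|\theta_{t+1}-\theta_t\|^2, \tag{7}
$$
$$
\mathcal L(\theta_t)\le\mathcal L(\theta^\star)+\langle\nabla\mathcal L(\theta_t),\theta_t-\theta^\star\rangle+\tfrac{C\beta}2D_t^2.
$$
Add these inequalities and use the identity
$$
2\eta\langle g_t,\theta_{t+1}-\theta^\star\rangle=D_t^2-D_{t+1}^2-\|\theta_{t+1}-\theta_t\|^2.
$$
The result is
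$$
\mathcal L(\theta_{t+1})\le2\varepsilon+8C\beta r^2+5\zeta r+\frac{D_t^2-D_{t+1}^2}{2\eta}\le3\varepsilon+\frac{D_t^2-D_{t+1}^2}{2\eta}. \tag{8}
$$
Our parameters satisfy $r^2/\varepsilon\le\eta T\le2r^2/\varepsilon$. Since $\mathcal L\ge0$, summing (8) gives $D_{t+1}^2\le r^2+6\eta T\varepsilon\le13r^2$. This closes the induction.

Averaging (8) over all steps shows that some iterate has loss at most $3\varepsilon+r^2/(2\eta T)\le3.5\varepsilon$. By (7), each step increases the loss by at most
$$
\tfrac\eta2\big(\|g_t-\nabla\mathcal L(\theta_t)\|^2-\|\nabla\mathcal L(\theta_t)\|^2\big)\le\eta\zeta^2/2.
$$
Therefore $\mathcal L(\theta_T)\le3.5\varepsilon+r^2\varepsilon\le4\varepsilon$. ∎

*Proof of Theorem 4.3(b).* Apply Lemma C.2 with $\Lambda=17n^3\log q$ and $\varepsilon=10Kq^{-7/2}\le1$. All parameters can be taken polynomial in $d$ and independent of $\omega$.

If one of $K$ negatives scores at least as high as the positive, the corresponding logarithm in (1) is at least $\log2$. Split the $N-1$ negatives into at most $2N/K$ groups of size at most $K$. A union bound, averaged over the two directions, gives
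$$
1-\mathrm{Acc}_N\le\frac NK\cdot\frac{\mathcal L_K(\theta_T)}{\log2}\le\frac{40}{\sqrt q\,\log2}\le\frac{60}{\sqrt q}.\qquad∎
$$

**Remark (Finite samples).** On $\mathcal B$, the gradient computed from one batch of $K+1$ pairs is unbiased and has norm $O(\beta)$. Average $O(\beta^2T/(\zeta^2\delta))$ fresh batches per step. By Chebyshev's inequality, all $T$ estimates then have accuracy $\zeta$ with probability $1-\delta$. The running time and the sample size are therefore polynomial.

**Remark (The model of Ren and Li).** Their loss replaces the sum over negatives by $K$ times an expectation, and their encoders divide by $(\mathbb E\|W^\top\mathbf x\|^2)^{1/2}$. For constant $K\ge1$, part (b) holds in that model with error $O(q^{-1/2})$. Their loss is again convex, $4$-Lipschitz and $2$-smooth in the score, and it satisfies the bound of Lemma C.1. By Jensen's inequality it is at least $\mathcal L_1$. Their normalizer lies in $[1/2,3/2]$ on $\mathcal B$, so (6) still holds. In the score at $\theta^\star$, the term $\|M^\top\mathbf x_A\|^2$ is replaced by its mean.

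**Remark (One hard negative).** Suppose the test uses a single negative, conditioned to match the anchor. This event has probability at least $q^{-5/2}/2$, so the encoders trained with $K=1$ succeed with probability $1-O(1/q)$. By Lemma B.1 with $j=1$, the algorithms of Theorem 4.3(a) succeed with probability at most $1/2+O(q^{-2})$.

## Appendix D. The Cost of Removing Negative Pairs

### D.1 The upper bound

The simulation rests on the following approximation.

**Lemma D.1.** Let $\Delta\ge1$ be an integer, $U\ge1$ and $0<\alpha<1$. Put
$$
D=\lceil4\Delta\log(8\Delta e^U/\alpha)\rceil,\qquad\Gamma=3e^U6^D.
$$
For $0\le c\le Ue^\Delta$ there are coefficients $a_0(c),\dots,a_D(c)$, continuous in $c$, such that
$$
\sum_{j}|a_j(c)|\le\Gamma,\qquad\sup_{w\in[0,1]}\Big|e^{-cw^\Delta}-\sum_ja_j(c)w^j\Big|\le\alpha.
$$

#### Omitted proofs of this subsection

*Proof of Lemma D.1.* Let $F(w)=e^{-cw^\Delta}$, and let $w\in\mathbb C$ lie within distance $1/(4\Delta)$ of $[0,1]$. If $|w|\le1/e$, then $|F(w)|\le e^U$. Otherwise $\operatorname{Re}w>0$ and $|\sin\arg w|\le e/(4\Delta)$, so $|\arg w|\le\pi/(2\Delta)$. In that case $\operatorname{Re}w^\Delta\ge0$ and $|F(w)|\le1$.

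This neighbourhood contains the ellipse $\{(1+\cos\vartheta)/2:|\operatorname{Im}\vartheta|\le1/(4\Delta)\}$. By Bernstein's estimate (Trefethen, 2013, Theorem 8.1), the Chebyshev expansion $F(w)=\sum_jb_jT_j(2w-1)$ satisfies $|b_j|\le2e^Ue^{-j/(4\Delta)}$. Truncating at degree $D$ leaves an error of at most $8\Delta e^Ue^{-D/(4\Delta)}\le\alpha$.

The coefficients of $T_j(2w-1)$ alternate in sign, so their absolute values sum to $T_j(3)\le6^j$. The coefficient sum of the truncation is thus at most $2e^U\sum_{j\le D}6^j\le\Gamma$. ∎

*Proof of Theorem 4.4(a).* Round $\Delta$ up to an integer and put $\delta=\varepsilon/12$. By symmetry it suffices to estimate the first term of (1) with expected error $6\delta$. Define
$$
\kappa(X,Y')=\exp\Big(-\frac\beta{2\Delta}\|f_A(X)-f_B(Y')\|^2\Big)\in(0,1],\qquad A(X,Y)=\kappa(X,Y)^{-\Delta}.
$$
On positive pairs, $1\le A\le e^\Delta$. The term to be estimated is $\mathbb E\log(1+\Sigma)$, where
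$$
\Sigma=A(X_1,Y_1)\sum_{j=2}^{K+1}\kappa(X_1,Y_j)^\Delta\le Ke^\Delta.
$$

**Separating the negatives.** We use the identity $\log(1+\Sigma)=\int_0^\infty e^{-\lambda}(1-e^{-\lambda\Sigma})\,d\lambda/\lambda$ and the independence of the negatives. They give
$$
\mathbb E\log(1+\Sigma)=\mathbb E_{(X,Y)}\int_0^\infty e^{-\lambda}\big(1-\Phi_\lambda^K\big)\frac{d\lambda}\lambda,\qquad\Phi_\lambda=\mathbb E_{Y'}\,e^{-\lambda A(X,Y)\kappa(X,Y')^\Delta}.
$$
Restrict the integral to $[\lambda_0,U]$, where $\lambda_0=\delta/(Ke^\Delta)$ and $U=\log(1/\delta)$. Each discarded part is at most $\delta$. Put $I=\log(U/\lambda_0)$ and $\alpha=\delta/(KI)$, and take $D,\Gamma,a_j$ from Lemma D.1.

**First round of queries.** For $\mathbf g\sim\mathcal N(0,(j\beta/\Delta)I_m)$ we have
$$
\kappa(X,Y')^j=\mathbb E_{\mathbf g}\cos\langle\mathbf g,f_B(Y')-f_A(X)\rangle.
$$
For each $1\le j\le D$, draw $J=\lceil(\Gamma D/\alpha)^2\rceil$ such vectors $\mathbf g_{jl}$. Query the unit complex number $e^{\mathrm i\langle\mathbf g_{jl},f_B(Y)\rangle}$, and call the answer $\chi_{jl}$. Define $\hat\kappa_0=1$ and
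$$
\hat\kappa_j(X)=\frac1J\sum_{l\le J}\operatorname{Re}\big(e^{-\mathrm i\langle\mathbf g_{jl},f_A(X)\rangle}\chi_{jl}\big).
$$
Then $|\hat\kappa_j(X)-\mathbb E_{Y'}\kappa(X,Y')^j|\le1/Q+E_j(X)$, where $E_j(X)$ is the absolute Monte Carlo error under exact answers. For every $X$, the mean of $E_j(X)$ is at most $J^{-1/2}$.

Let $\hat\Phi_\lambda$ be $\sum_ja_j(\lambda A)\hat\kappa_j(X)$, clipped to $[0,1]$. If $Q\ge\Gamma/\alpha$, then for all valid answers and all $\lambda\le U$,
$$
|\hat\Phi_\lambda-\Phi_\lambda|\le2\alpha+\Gamma\sum_{j=1}^DE_j(X).
$$
The right side has mean at most $3\alpha$.

**Second round of queries.** The function
$$
(X,Y)\mapsto\frac1I\int_{\lambda_0}^Ue^{-\lambda}\big(1-\hat\Phi_\lambda^K\big)\frac{d\lambda}\lambda
$$
depends on one positive pair and takes values in $[0,1]$. We set it to zero on the null set where $A>e^\Delta$. Query it and multiply the answer by $I$. If $Q\ge I/\delta$, the total expected error is at most $2\delta+3KI\alpha+\delta=6\delta$.

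The two directions use $2(DJ+1)$ queries. Since $D=O(\Delta\log(\Delta K/\varepsilon))$, this number, $\Gamma/\alpha$ and $I/\delta$ are all at most $(\Delta K/\varepsilon)^{O(\Delta)}$. ∎

*Proof of Corollary 4.5.* Use forward differences with step $\tau=\zeta/(H\sqrt p)$. If every loss value is accurate to $H\tau^2/4=\zeta^2/(4Hp)$, each partial derivative has error at most $H\tau$. The gradient then has error at most $\zeta$.

There are $T(p+1)$ loss values. Evaluate each by Theorem 4.4(a), with fresh randomness and $\varepsilon=\delta\zeta^2/(4HTp(p+1))$. Markov's inequality and a union bound complete the proof. ∎

### D.2 The lower bound

We use the construction of Section 5.1 with constant $s,t$ and two label laws. Under $\mathcal P_0$, we always have $(u,v)=(\mathbf e_1,\mathbf e_2)$. Under $\mathcal P_1$, the pair $(u,v)$ is $(\mathbf e_1,\mathbf e_2)$ or $(\mathbf e_2,\mathbf e_1)$ with equal probability. Consider the encoders
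$$
f_A=\big(\sqrt{\Delta/\beta}\;\mathbf p_A,\ \sqrt{1-\Delta/\beta}\big),\qquad f_B=\big(\sqrt{\Delta/\beta}\;\mathbf p_B,\ \sqrt{1-\Delta/\beta}\big). \tag{9}
$$
By (3), their score is $\beta-\Delta+\gamma Z$ with $\gamma=\Delta/(\sqrt2\,n)$. Positive pairs have $Z=0$, so the misalignment is exactly $\Delta$.

**Lemma D.2.** Let $L^{(i)}$ be the loss $\mathcal L_1$ of the encoders (9) under $\mathcal D_{\mathcal P_i,R}$. It does not depend on $R$, and
$$
L^{(1)}-L^{(0)}\ge n^{-1/2}e^{-7n/\Delta}.
$$

#### Omitted proofs of this subsection

*Proof of Lemma D.2.* Let $\epsilon_1,\dots,\epsilon_n$ be independent uniform signs, with sum $Z$ and product $\Pi$. By Lemma A.1, the match statistic of a negative pair has the law of $Z$ under $\mathcal P_1$. Under $\mathcal P_0$ it has the law of $Z$ given $\Pi=1$, and this conditioning has density $1+\Pi$. Hence
$$
L^{(1)}-L^{(0)}=-2\,\mathbb E\big[\Pi\log(1+e^{\gamma Z})\big].
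$$
Integrating the classical formula $\int_0^\infty\frac{\sin\lambda w}{\sinh\pi\lambda}\,d\lambda=\frac12\tanh\frac w2$ in $w$ gives
$$
\log(1+e^w)=\log2+\frac w2+\int_0^\infty\frac{1-\cos\lambda w}{\lambda\sinh\pi\lambda}\,d\lambda.
$$
We have $\mathbb E\Pi=\mathbb E[\Pi Z]=0$. Since $4$ divides $n$, we also have $\mathbb E[\Pi e^{\mathrm i\vartheta Z}]=(\mathrm i\sin\vartheta)^n=\sin^n\vartheta$. Substituting $\vartheta=\lambda\gamma$, we obtain
$$
L^{(1)}-L^{(0)}=2\int_0^\infty\frac{\sin^n\vartheta}{\vartheta\sinh(\pi\vartheta/\gamma)}\,d\vartheta.
$$
The integrand is nonnegative. On $[\pi/2-n^{-1/2},\pi/2]$, its numerator is at least $(1-\frac1{2n})^n\ge\frac12$. Its denominator there is at most $\frac\pi4e^{\pi^2/(2\gamma)}\le e^{7n/\Delta}$. The claim follows. ∎

*Proof of Theorem 4.4(b).* Let $k=\lfloor\Delta\log(1/\varepsilon)/112\rfloor$. For small enough $c$ we have $k\ge32$. We also have $7n/\Delta\le\frac14\log(1/\varepsilon)$, and $n\le\varepsilon^{-3/2}/28$ because $\Delta\le1/\varepsilon$. Lemma D.2 therefore gives $L^{(1)}-L^{(0)}>\varepsilon$.

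Let the secret be $\omega=(i,R,R')$, with $i\in\{0,1\}$ and $R,R'$ independent and uniform. The data consist of two independent channels,
$$
\mathcal D_\omega=\mathcal D_{\mathcal P_i,R}\otimes\mathcal D_{\mathcal P_{1-i},R'}.
$$
The two candidate models apply (9) to the first and to the second channel. Both are normalized linear encoders of the input formed by the two $\mathbf p$-vectors and a constant coordinate. Their losses differ by more than $\varepsilon$, so a correct selection determines $i$.

The laws $\mathcal P_0$ and $\mathcal P_1$ have the same reference distribution $\bar{\mathcal D}$. Replace the channels by $\bar{\mathcal D}$ one at a time, applying Lemma A.3 to the query averaged over the other channel. By the triangle inequality, Lemma A.4 applies with reference $\bar{\mathcal D}\otimes\bar{\mathcal D}$ and $\nu=36\cdot2^{-k}$.

An algorithm of cost $Q\le2^{k/4}$ therefore finds $i$ with probability at most $\frac12+36\cdot2^{-k/4}<\frac23$. Any successful algorithm has cost greater than $2^{k/4}\ge(1/\varepsilon)^{c\Delta}$. ∎
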